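\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb E}
\def\R{\mathbb R}
\def\cD{\mathcal D}
\def\cN{\mathcal N}
\def\cP{\mathcal P}
\def\cR{\mathcal R}
\def\cV{\mathcal V}
\def\cW{\mathcal W}
\def\eps{\varepsilon}
\def\d{\mathrm d}
\def\ff{\mathbf f}
\def\nn{\mathbf n}
\def\tO{\widetilde O}

\title{A Separation between Early Stopping and Ridge Regularization\\
for Mean-Field Tanh Networks}
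\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We show that early stopping can fail completely on a problem that a ridge penalty solves at a dimension-free rate. We consider two-layer networks with a tanh-like activation, trained by gradient flow on the square loss of $M$ independent samples. Each input consists of a low-dimensional signal and isotropic noise of constant norm in dimension $D\ge M^3$. The label is a binary function of the signal that is orthogonal to cubic polynomials, such as the parity of four bits. The initialization is Gaussian, with the same bounded second moment in both layers. At any width, finite or infinite, we prove that with high probability the flow converges to an interpolator, while its predictions on new inputs are $o(1)$ uniformly in time. The limit has second moment of order $\sqrt M$. For parity, an interpolator with bounded second moment exists, and the Wasserstein ridge estimator has risk $O(\log M/\sqrt M)$. For infinitely wide tanh networks with $D\ge M^{15}$, we also give a target of polylogarithmic norm on which no stopping time and no common rescaling of the two layers at initialization gives a nontrivial risk. The proof identifies a restoring force, created by memorization, that holds the neurons in the linear range of the activation.
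\end{abstract}

\section{Introduction}
A network with more parameters than data can fit its training set in many ways, and only some of them predict well. One can choose among them explicitly, by penalizing the size of the parameters, or implicitly, by running gradient descent and stopping at a suitable time. In linear least squares the second method is essentially as good as the first \cite{AKT,Wu}. It is natural to hope that this remains true for networks that learn their features.

The mean-field formulation of two-layer networks \cite{CB18,MMN} makes the question precise. A network is a probability measure on the parameter space, and training is the Wasserstein gradient flow $(\mu_t)$ of the empirical loss $L$. The analogue of the ridge objective is
\begin{equation}\label{eq:Phi}
\Phi_T(\nu):=L(\nu)+\frac1{2T}\cW_2^2(\mu,\nu),
\end{equation}
where $\mu$ is the initialization; taking $\mu=\delta_0$ gives weight decay. Acciaio, Heiss, Pammer and Yan \cite{AHPY} show that $\mu_T$ nearly minimizes $\Phi_T$ when $T$ is small. They also ask whether implicit regularization survives infinite training time, and give an answer in terms of a pseudo-distance $d_G$ built from the loss.

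This leaves the statistical question open. Suppose that the ridge estimator learns a target. Must some point of the training trajectory learn it too, given unlimited width, unlimited time and the best stopping rule? We prove that the answer is no, even for noiseless labels produced by a fixed network with sixteen neurons.

\paragraph{Our contributions.}
We use the square loss and an odd sigmoidal activation such as $\tanh$. An input is a pair $(\xi,\zeta)$. The label is a binary function of the signal $\xi$ that is orthogonal to cubic polynomials, and $\zeta\in\R^D$ is independent isotropic noise of fixed norm $\kappa$, which may be arbitrarily small. The initialization is Gaussian, with second moment $s^2$ in each layer. The following statements hold with high probability for large sample size $M$.
\begin{itemize}
\item \emph{No stopping time learns.} For $s\le1$, $D\ge M^3$ and any width, the flow converges to an interpolator. At every time $t\in[0,\infty]$ its risk is asymptotically that of the zero predictor (Theorem~\ref{thm:main}).
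\item \emph{The limit is far from having minimal norm.} In the same setting the second moment equals $(2\sqrt M/\kappa)(1-\sqrt{2L(\mu_t)}+o(1))$ along the whole trajectory. The limiting function has Barron norm at least $c\sqrt M$ (Theorem~\ref{thm:norm}).
\item \emph{The ridge penalty succeeds.} If the signal has a fixed law with finite support, minimizers of \eqref{eq:Phi} with $T\ge\sqrt M$ have risk $O(\log M/\sqrt M)$ in every dimension (Proposition~\ref{prop:ridge}).
\item \emph{Rescaling the initialization does not repair the failure.} For $\tanh$, infinite width and $D\ge M^{15}$, there is a target of polylogarithmic norm on which the flow fails for all $s\in(0,\infty)$ and all $t\in[0,\infty]$ simultaneously (Theorem~\ref{thm:scales}). In terms of the norm of the target, the gap in sample size is exponential in a fixed power.
\end{itemize}

The mechanism is as follows. The noise vectors of the sample are nearly orthogonal, so a linear function can memorize the labels. For $s\le1$ this takes time at least of order $\sqrt M$ and outer weights of order $M^{1/4}$. On these scales the nonlinearity is not a small perturbation, and one might expect it to uncover the signal. Its leading effect, however, has a definite sign. A sigmoidal neuron memorizes fastest where its slope is largest, so memorization pulls its signal weights back to zero. We show that this force dominates both the signal and the sampling fluctuations until almost no residual is left.

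\paragraph{Paper organization.}
Section~\ref{sec:setup} describes the model and the data. Section~\ref{sec:dyn} follows the flow through three stages. Section~\ref{sec:main} derives the main theorems, and Section~\ref{sec:concl} discusses their scope. Two proofs are postponed to the appendices.

\subsection{Related Literature}
Dimension-free risk bounds for norm-penalized two-layer networks are classical \cite{BM,Bach}, and Proposition~\ref{prop:ridge} is a routine instance. For homogeneous networks and exponentially tailed losses, Chizat and Bach \cite{CB20} show, under convergence assumptions, that the unpenalized mean-field flow maximizes the margin for the corresponding norm. Park, Pelakh and Wojtowytsch \cite{PPW} note the lack of an analogue for regression and study the question numerically. Positive results are known for ReLU networks with orthogonal inputs \cite{BPF,Town}. General global convergence theorems for the mean-field flow assume that a limit exists \cite{CB18,PPP}. In our setting convergence is part of the conclusion.

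It is known that gradient flow with the square loss need not select an exact minimizer of a norm \cite{VS,CEL,Whittle}. That fact alone does not exclude a comparable norm or a comparable risk. The closest statistical separations that we know are those of Wei, Lee, Liu and Ma \cite{WLLM} and E, Ma and Wu \cite{EMW}. They compare regularized networks with kernel methods or with training in the kernel regime, and \cite{EMW} explicitly leaves other scalings open. Our result includes arbitrarily small initializations, for which the tangent kernel changes by an unbounded factor.

Parity-type targets are known to stall one-pass mean-field training on bounded time horizons \cite{ABM}. Here the data are reused forever and the training loss tends to zero. The latter also distinguishes our result from the inconsistency theorem of Holzm\"uller and Steinwart \cite{HS}, in which a ReLU network stays nearly affine and fails to fit. Competition between signal and noise memorization appears in \cite{CCBG}, and approximately linear predictors on nearly orthogonal data appear in \cite{Frei}.

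Our proof borrows the hyperbolic dynamics of linear networks \cite{Saxe}, the path-length argument under a local Polyak--\L ojasiewicz inequality \cite{OS}, and lazy training for large initializations \cite{COB}. The new ingredient is the confinement argument of Section~\ref{sec:conf}.

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $\cW_2$ for the Wasserstein distance on $\cP_2$, and $m_2(\mu):=\int|\theta|^2\,\d\mu$. On $\R^M$ we use
\[
\langle p,q\rangle:=\frac1M\sum_{i=1}^Mp_iq_i,\qquad \|p\|^2:=\langle p,p\rangle .
\]
Adjoints and error terms in $\R^M$ refer to this inner product. Products and scalar functions of vectors in $\R^M$ act entrywise. The symbol $\E$ denotes the average over neurons for a fixed sample, and $\E_P$ the average over a new data point.

Constants $c,C>0$, and those in $O(\cdot)$ and $\asymp$, depend only on the activation and on the numbers $m,\kappa,\delta$ introduced below. The symbols $\lesssim$ and $\tO(\cdot)$ allow an additional factor $(\log M)^C$. The sample size is always assumed large in terms of these constants.

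\section{Problem Setup}\label{sec:setup}
\subsection{Mean-field networks}
For $\theta=(w,a,b)\in\R\times\R^d\times\R$ and independent samples $(x_i,y_i)_{i\le M}$ from a law $P$, set
\[
f_\mu(x):=\int w\,\sigma(a\cdot x+b)\,\d\mu,\qquad
L(\mu):=\frac1{2M}\sum_{i=1}^M(f_\mu(x_i)-y_i)^2 .
\]
The risk is $\cR(\mu):=\E_P(f_\mu(x)-y)^2$. The gradient flow of $L$ is $\mu_t=\operatorname{Law}(\theta_t)$, where $\theta_0\sim\mu_0$ and
\begin{equation}\label{eq:flow0}
\dot\theta=\frac1M\sum_{i=1}^M\big(y_i-f_{\mu_t}(x_i)\big)\,\nabla_\theta\big[w\,\sigma(a\cdot x_i+b)\big].
\end{equation}

\begin{assumption}[Activation]\label{ass:sigma}
The function $\sigma\in\mathcal C^5(\R)$ is odd, and $\sigma,\sigma',\sigma''$ are bounded. Moreover $\sigma'(0)=1$ and $\sigma_3:=-\sigma'''(0)/2>0$.
\end{assumption}

Examples are $\tanh$, $\arctan$ and the normalized error function. The assumption gives, for all $z\in\R$,
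\begin{equation}\label{eq:taylor}
\sigma(z)=z-\tfrac13\sigma_3z^3+O(|z|^5),\qquad
\sigma'(z)=1-\sigma_3z^2+O(z^4),\qquad \sigma''(z)=O(|z|).
\end{equation}
For such activations and sub-Gaussian $\mu_0$, the flow exists for all times and is unique \cite[Theorem~1]{PPP}. It satisfies $-\frac{\d}{\d t}L(\mu_t)=\E|\dot\theta|^2$.

For $s>0$ let
\[
\pi_s:=\mathsf N(0,s^2)\otimes\mathsf N\Big(0,\frac{s^2}{d+1}I_{d+1}\Big)
\]
be the law of $(w,(a,b))$. Thus $m_2(\pi_s)=2s^2$ in every dimension. At width $N=\infty$ we take $\mu_0=\pi_s$. At finite width $N$ we take the empirical measure of $N$ independent draws from $\pi_s$, independent of the data. Then \eqref{eq:flow0} is the gradient flow of the finite network, up to a change of time unit.

\subsection{The learning problem}
\begin{assumption}[Data]\label{ass:data}
The input is $x=(\xi,\zeta)\in\R^m\times\R^D$, with $\xi$ and $\zeta$ independent.
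\begin{itemize}
\item[(i)] $|\xi|=1$, $\E_P\xi=0$ and $\E_P\xi\xi^\top=I_m/m$.
\item[(ii)] The label $y\in\{-1,1\}$ is a function of $\xi$, and $\E_P[y\,p(\xi)]=0$ for every polynomial $p$ of degree at most three.
\item[(iii)] $|\zeta|=\kappa\in(0,1]$ and $\E_P\zeta\zeta^\top=\kappa^2I_D/D$.
\end{itemize}
\end{assumption}

The zero predictor has risk one. The noise may, for instance, be uniform on a sphere.

\begin{example}[Parity]\label{ex:parity}
Let $\xi$ be uniform on $\{\pm\frac12\}^4$ and $y=16\,\xi_1\xi_2\xi_3\xi_4$. For a continuous nonpolynomial activation, arbitrary values at $n$ distinct points can be interpolated by $n$ neurons \cite[Theorem~5.1]{Pinkus}. Hence $y=f_{\nu^*}(x)$ for a network $\nu^*$ with sixteen neurons that ignores $\zeta$. In particular, $m_2(\nu^*)$ does not depend on $D$.
\end{example}

\begin{example}[Alternating polygon]\label{ex:polygon}
Let $k\ge4$. Let $\xi$ be uniform on the points $\xi^j=(\cos\frac{\pi j}k,\sin\frac{\pi j}k)$, $0\le j<2k$, with labels $(-1)^j$. By orthogonality of characters, $y$ is orthogonal to every polynomial of degree less than $k$.

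For $\sigma=\tanh$ there is an exact representation with $m_2(\nu^*)\le Ck^6$. Indeed, $\xi^i\cdot\xi^j\le1-2k^{-2}$ for $i\ne j$. The matrix with entries
\[
\tfrac12+\tfrac12\tanh\big(k^3(\xi^i\cdot\xi^j-1)+k\big)
\]
therefore differs from the identity by at most $e^{-2k}$ in each entry. Since $2ke^{-2k}\le\frac12$, the labels are a combination of its columns with coefficients bounded by $2$. Adding one neuron for the constant term gives $2k+1$ equally weighted neurons, all of size $O(k^3)$.
\end{example}

\subsection{Preliminaries}
Put $\eps:=\kappa/\sqrt M$. Split $a=(a',a'')\in\R^m\times\R^D$ and let $v:=(a',b)$. Define
\[
(Xv)_i:=a'\cdot\xi_i+b,\qquad (Za'')_i:=a''\cdot\zeta_i,\qquad
\Sigma:=X^*X,\qquad \Gamma:=\eps^{-2}ZZ^*.
\]
Thus $\Gamma_{ij}=\zeta_i\cdot\zeta_j/\kappa^2$. From now on $y$ also denotes the vector of training labels. With $\ff:=(f_{\mu_t}(x_i))_i$, the residual $r:=y-\ff$ and the preactivations $z:=Xv+Za''$, the flow reads
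\begin{equation}\label{eq:flow}
\dot w=\langle r,\sigma(z)\rangle,\qquad
\dot v=wX^*(r\sigma'(z)),\qquad
\dot a''=wZ^*(r\sigma'(z)).
\end{equation}
Let $\Pi$ be the orthogonal projection onto the span of the $\zeta_i$. The component $(I-\Pi)a''$ never moves. We collect the other coordinates in $u:=(v,\Pi a'')$ and $\psi:=(w,u)$.

Let $Q$ be the orthogonal projection of $\R^M$ onto $y^\perp$. We write
\[
r=\rho y+e,\qquad Za''=\eps(\lambda y+h),\qquad \ell:=X^*r,
\]
with $e,h\perp y$. The scalar $\lambda$ measures how much a neuron has memorized. By \eqref{eq:flow},
\begin{equation}\label{eq:lh}
z=\eps\lambda y+Xv+\eps h,\qquad
\dot\lambda\,y+\dot h=\eps w\,\Gamma(r\sigma'(z)).
\end{equation}
Finally, we measure the initial size of a neuron by
\[
K:=1+\frac{|w_0|}s+\frac{|u_0|}{\eps\min(s,1/s)}.
\]

\begin{lemma}[Regular samples]\label{lem:regular}
Fix $\delta\in(0,1)$, and let $D\ge M^3\max(1,s^4)$. With probability at least $1-\delta$,
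\begin{gather}
cI\preceq\Sigma\preceq 2I,\qquad
\|\Gamma-I\|_{\rm op}\le C\eps,\qquad
\Big|\frac1M\sum_iy_i\,p(\xi_i)\Big|\le C\eps,\label{eq:data}\\
\E e^K\le C,\qquad \E w_0^2\ge cs^2,\qquad m_2(\mu_0)\le Cs^2,\label{eq:init}
\end{gather}
where $p$ ranges over the monomials of degree at most three. For $N=\infty$, \eqref{eq:init} holds for every sample.
\end{lemma}

\begin{proof}
The first and third claims in \eqref{eq:data} follow from Chebyshev's inequality. The second follows from Markov's inequality, since the squared Frobenius norm of $\Gamma-I$ has mean at most $M^2/D\le1/M$.

Given the sample, $u_0$ is a centered Gaussian vector under $\pi_s$, with second moment at most $2Ms^2/D\le\eps^2\min(s,1/s)^2$. This gives \eqref{eq:init} for $N=\infty$. For finite $N$, the upper bounds follow from Markov's inequality. The lower bound follows from the Chernoff estimate $\mathbb P(\chi_N^2\le cN)\le(ec)^{N/2}$.
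\end{proof}

We record some consequences. Since $\eps\sqrt M\le1$, we have $\max_i|\eps h_i|\le\|h\|$. From \eqref{eq:data},
\begin{equation}\label{eq:geom}
|\Pi a''|^2=(1+O(\eps))(\lambda^2+\|h\|^2),\qquad
|X^*y|\le C\eps,\qquad \|QXv\|\ge c|v|.
\end{equation}
Initially $\|\ff\|\le C\,\E|w_0||u_0|\le C\eps$. Hence $\|r\|\le2$ at all times, and
\begin{equation}\label{eq:crude}
|\dot w|\le C,\qquad|\dot u|\le C|w|.
\end{equation}
Keeping only $\dot a''$ in the dissipation gives
\begin{equation}\label{eq:PL}
-\frac{\d}{\d t}\frac{\|r\|^2}2=\E|\dot\psi|^2\ge\frac{\eps^2}2\,\E\big[w^2\|r\sigma'(z)\|^2\big].
\end{equation}

\section{Training Dynamics}\label{sec:dyn}
This section is deterministic. We impose Assumptions~\ref{ass:sigma} and~\ref{ass:data}, the bounds \eqref{eq:data}--\eqref{eq:init}, and $0<s\le M^3$. Set
\[
\alpha:=\max(s,\eps^{0.4}),\qquad W:=\max(s,\eps^{-1/2}).
\]
The outer weights will have size $\alpha$ after the first stage and size $W$ at the end of training. We will often use
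\begin{equation}\label{eq:scales}
W^{-2}\le\eps,\qquad \alpha W\ge\eps^{-0.1},\qquad \eps^{0.9}W\le\alpha\le W\le\eps^{-6}.
\end{equation}

\subsection{Escape from a small initialization}
For very small $s$, the network first grows like a single linear neuron.

\begin{proposition}[First stage]\label{prop:one}
There are $t_1\ge0$ and $\tau_1\in[0,1]$ with the following properties. On $[0,t_1]$ we have $\|\ff\|\le C\eps$ and $\E|\psi|^2\le C\alpha^2$. At time $t_1$ we have $\E w^2\ge c\alpha^2$, and every neuron satisfies
\[
|w|\le C\alpha K^{60},\qquad
|v|+\|h\|+\eps|\lambda|+|\lambda-\tau_1w|\le CK^{60}/W.
\]
If $s\ge\eps^{0.4}$, one can take $t_1=\tau_1=0$.
\end{proposition}

The case $s\ge\eps^{0.4}$ is immediate from \eqref{eq:init} and the definition of $K$. The other case is proved in Appendix~\ref{app:one}.

\subsection{Confinement during memorization}\label{sec:conf}
The next lemma identifies the restoring force. It uses both the binary labels and their orthogonality to cubic polynomials.

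\begin{lemma}[Restoring force]\label{lem:force}
If $|v|+\|h\|+\eps|\lambda|\le\eta\le1$, then
\[
X^*\big(y(\sigma'(z)-1)\big)=-2\sigma_3\,\eps\lambda\,\Sigma v+O(\eps\eta^2+\eta^4).
\]
\end{lemma}

\begin{proof}
Every entry of $z$ is $O(\eta)$. By \eqref{eq:taylor}, the left side is $-\sigma_3X^*(yz^2)+O(\eta^4)$. Since $y_i^2=1$,
\[
yz^2=\eps^2\lambda^2y+2\eps\lambda Xv+y(Xv)^2+O(\eps\eta^2).
\]
By \eqref{eq:data}, $X^*$ maps the first and third terms to vectors of size $O(\eps\eta^2)$.
\end{proof}

We will follow the flow until $\rho$ reaches $\rho_*$, which will take less time than $T_*$, where
\[
\rho_*:=\eps^{7/8},\qquad T_*:=\frac{(\log M)^2}{(\eps W)^2}.
\]
Call a neuron \emph{typical} if $K\le(\log M)^2$. By Proposition~\ref{prop:one} and \eqref{eq:crude}, every neuron has $|\psi|\le\eps^{-C}K^{60}$ on $[t_1,t_1+T_*]$. Since $\E e^K\le C$, on this interval
\begin{equation}\label{eq:tail}
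\E\big[(1+|\psi|^2)\mathbf 1_{\{K>(\log M)^2\}}\big]\le\eps^{100}.
\end{equation}
Write $\E'$ for the integral over typical neurons, and set
\[
n:=\E'w^2,\qquad\beta:=\E'[wv].
\]

\begin{proposition}[Second stage]\label{prop:two}
There are $t_2\in(t_1,t_1+T_*)$ with $\rho(t_2)=\rho_*$ and a function $\tau:[t_1,t_2]\to[0,1]$ such that the following hold on $[t_1,t_2]$. Every typical neuron satisfies
\[
|w|\lesssim W,\qquad |v|+\|h\|+\eps|\lambda|\lesssim W^{-1},\qquad
|\lambda-\tau w|\lesssim\eps^{-0.03}W^{-1}.
\]
Moreover $\rho\ge\rho_*$, $\|e\|+|\beta|\lesssim\eps$, and
\begin{equation}\label{eq:balance}
\eps\tau n=1-\rho+O(\eps^{0.95}),\qquad (1-\tau)n\le C\alpha^2,\qquad c\alpha^2\le n\le CW^2.
\end{equation}
\end{proposition}

\begin{proof}
Put $\eta:=\eps^{-0.01}/W$, so that $\eta^2\le\eps^{0.98}$. Let $t_2\le t_1+T_*$ be maximal such that, on $[t_1,t_2]$, we have $\rho\ge\rho_*$ and
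\begin{equation}\label{eq:boot}
\|e\|\le\eps^{0.98},\qquad |w|\le\eps^{-0.01}W,\qquad |v|+\|h\|+\eps|\lambda|\le\eta
\end{equation}
for all typical neurons. These inequalities are strict at $t_1$. The suprema over typical neurons are continuous in time by \eqref{eq:crude}. Steps 1--5 improve every bound in \eqref{eq:boot}, and Step 6 shows that $t_2<t_1+T_*$. It then follows that $\rho(t_2)=\rho_*$.

Throughout, neurons are typical and times lie in $[t_1,t_2]$. By \eqref{eq:tail}, $\ff=\E'[w\sigma(z)]+O(\eps^{100})$.

\medskip\noindent\textbf{Step 1 (The outer weights grow at a common rate).}
We have $\langle y,\sigma(z)\rangle=\eps\lambda+O(\eps\eta+\eta^3)$. Equations \eqref{eq:flow} and \eqref{eq:lh} therefore give
\[
\dot w=\eps\rho\lambda+O(\eps^{0.97}/W),\qquad
\dot\lambda=\eps\rho w+O(\eps^{1.97}W).
\]
The first error is at most of the order of the second. Define $\tau$, $\gamma$ and $A$ by
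\[
\dot\tau=\eps\rho(1-\tau^2),\quad\tau(t_1)=\tau_1,\qquad
\gamma:=\eps\rho\tau,\qquad \dot A=\gamma A,\quad A(t_1)=\alpha.
\]
Both $\tau\in[0,1]$ and $A$ are nondecreasing, and $A^2(1-\tau^2)$ is constant. We compute
\[
\frac{\d}{\d t}(\lambda-\tau w)=-\gamma(\lambda-\tau w)+O(\eps^{1.97}W).
\]
Integrating over a time at most $T_*$ yields
\begin{equation}\label{eq:common}
|\lambda-\tau w|\lesssim\eps^{-0.03}/W,\qquad \dot w=\gamma w+\tO(\eps^{0.97}/W).
\end{equation}
By \eqref{eq:scales}, the derivative of $w/A$ is thus $\tO(\eps^{0.07}/T_*)$. With $\varphi:=w/\sqrt n$, we obtain
\begin{equation}\label{eq:profile}
n\asymp A^2,\qquad |w|\lesssim A,\qquad|\varphi|\lesssim1,\qquad|\dot\varphi|\le1/T_*.
\end{equation}

Next, $1-\rho=\langle y,\ff\rangle=\eps\tau n+\tO(\eps^{0.96})$. In particular $\eps\tau A^2\le C$. Since $A^2(1-\tau^2)\le\alpha^2$, we get $A^2\le\alpha^2+C/\eps\le CW^2$. This proves \eqref{eq:balance} and $|w|\lesssim W$. Also $\eps\tau A\le C\min(1/\alpha,\sqrt\eps)=C/W$, so \eqref{eq:common} gives $\eps|\lambda|\lesssim1/W$.

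\medskip\noindent\textbf{Step 2 (The restoring force dominates the errors).}
Insert $r=\rho y+e$ into the equation for $v$. Lemma~\ref{lem:force}, \eqref{eq:boot} and \eqref{eq:common} give
\begin{equation}\label{eq:v}
\dot v=w\ell-2\sigma_3\gamma w^2\Sigma v+wF,\qquad |F|\le\eps^{0.95}W^{-2}.
\end{equation}
The rate $\gamma$ may vanish at $t_1$, so we compare it with a rate that is bounded below. Choose $c$ small and put
\[
\gamma_*:=c\rho_*/W^2,\qquad\bar\gamma:=\max(\gamma,\gamma_*),\qquad
\omega:=1/T_*+(\bar\gamma-\gamma)\sup w^2 .
\]
If $\rho\le\frac12$, then \eqref{eq:balance} gives $\eps\tau\ge1/(3n)$, and hence $\gamma\ge\gamma_*$. If $\rho>\frac12$ and $\gamma<\gamma_*$, then $\tau<2\gamma_*/\eps\le\frac12$ and $\dot\tau\ge\eps/4$. As $\tau$ is nondecreasing, the set of times with $\gamma<\gamma_*$ has measure at most $8\gamma_*/\eps^2$. Consequently
\begin{equation}\label{eq:omega}
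\gamma w^2\ge\bar\gamma w^2-\omega,\qquad
\int_{t_1}^{t_2}\omega\,\d t\le1+\tO(\rho_*^2/\eps)\le2.
\end{equation}
Since $W^{-2}\le C\eps^{1/16}\sqrt{\gamma_*}$, we also have
\begin{equation}\label{eq:dominate}
|F|\le\eps\sqrt{\bar\gamma},\qquad\eta^2\le\eps^{0.04}\sqrt{\bar\gamma}.
\end{equation}

\medskip\noindent\textbf{Step 3 (An energy estimate).}
Set
\[
\cV:=\E'\big[|v|^2+\|h\|^2\big],\qquad\cD:=\bar\gamma\,\E'\big[w^2|v|^2\big].
\]
Because $\sigma$ is odd and the labels are binary, both $\sigma(\eps\lambda y)$ and $y\sigma'(\eps\lambda y)$ are multiples of $y$. They are therefore annihilated by $Q$. Expanding \eqref{eq:lh} and $e=-Q\ff$ around $z=\eps\lambda y$ gives
\begin{gather}
\dot h=\eps w\big(e+O(\eps+\eta|v|)\big),\notag\\
e=-Q\big(X\beta+\eps\E'[wh]\big)+\cN,\qquad
\|\cN\|\le C\eta^2\,\E'|w||v|+\eps.\label{eq:e}
\end{gather}
By \eqref{eq:dominate} and \eqref{eq:geom},
\begin{equation}\label{eq:beta}
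\|\cN\|\le C\eps^{0.04}\sqrt\cD+\eps,\qquad
|\beta|\le C\big(\|e\|+\|\cN\|+\eps W\sqrt\cV\big).
\end{equation}
The terms $w\ell$ in $\dot v$ and $\eps we$ in $\dot h$ contribute to $\frac12\dot\cV$ the quantity
\[
\ell\cdot\beta+\langle e,\eps\E'[wh]\rangle
=\rho\langle y,X\beta\rangle-\|e\|^2+\langle e,\cN\rangle .
\]
Here $|\rho\langle y,X\beta\rangle|\le C\eps|\beta|$. Bounding the other terms by \eqref{eq:v}--\eqref{eq:dominate}, we find
\[
\tfrac12\dot\cV\le-\|e\|^2-c\cD+C\omega\cV
+C\eps\big(\|e\|+\sqrt\cD+\eps+\eps W\sqrt\cV\big)+C\eps^{0.04}\|e\|\sqrt\cD .
\]
Now $\eps^2W\sqrt\cV\le\cV/T_*+\eps^2(\log M)^2$. Young's inequality therefore gives
\[
\dot\cV+\|e\|^2+c\cD\le C\omega\cV+\tO(\eps^2).
\]
Both $\cV(t_1)$ and $\eps^2T_*$ are $\tO(W^{-2})$. By Gr\"onwall's inequality and \eqref{eq:omega},
\begin{equation}\label{eq:energy}
\sup_{[t_1,t_2]}\cV+\int_{t_1}^{t_2}\big(\|e\|^2+\cD\big)\,\d t\lesssim W^{-2}.
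\end{equation}

\medskip\noindent\textbf{Step 4 (From the average to each neuron).}
We remove the common force $w\ell$ by projecting out the profile $\varphi$. Let
\[
\hat v:=v-\varphi\,\E'[\varphi v]=v-\varphi\beta/\sqrt n,\qquad
J:=-2\sigma_3\gamma w^2\Sigma v+wF.
\]
Since $\E'\varphi^2=1$, equation \eqref{eq:v} gives
\begin{equation}\label{eq:vhat}
\frac{\d}{\d t}\hat v=J-\varphi\,\E'[\varphi J]-\dot\varphi\,\E'[\varphi v]-\varphi\,\E'[\dot\varphi v].
\end{equation}
By \eqref{eq:boot} and \eqref{eq:e}, $\|\cN\|\le CW\eta^3+\eps\le C\eps^{0.97}$. Thus \eqref{eq:beta} gives $|\beta|\le C\eps^{0.97}$, and \eqref{eq:scales} gives $|v-\hat v|\le1/W$. Using $\gamma\le2\eps$, we also get
\[
\gamma w^2|v-\hat v|=\gamma|w|\varphi^2|\beta|\le\eps\sqrt{\bar\gamma}\,|w|.
\]
Hence $J=-2\sigma_3\gamma w^2\Sigma\hat v+O(\eps\sqrt{\bar\gamma}|w|)$. For the second term in \eqref{eq:vhat},
\[
\big|\varphi\,\E'[\varphi J]\big|
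\le C\sqrt{\bar\gamma}\,|w|\;\E'\Big[\varphi^2\big(\sqrt{\bar\gamma}\,|w||v|+\eps\big)\Big]
\lesssim\sqrt{\bar\gamma}\,|w|\,(\sqrt\cD+\eps).
\]
The last two terms in \eqref{eq:vhat} are $\tO(1/(WT_*))$, by \eqref{eq:profile} and \eqref{eq:energy}.

By Young's inequality and \eqref{eq:omega}, the restoring force of each neuron absorbs the errors that carry the factor $\sqrt{\bar\gamma}|w|$. We obtain
\[
\frac{\d}{\d t}|\hat v|^2\le C\omega|\hat v|^2+\tO\Big(\cD+\eps^2+\frac1{W^2T_*}\Big).
\]
Together with \eqref{eq:energy}, this proves $|v|\lesssim1/W$.

It follows that $\|\sigma'(z)-1\|\le C\|z^2\|\lesssim W^{-2}+\eps\eta^2\lesssim\eps$. Then \eqref{eq:lh} gives $\|\dot h\|\lesssim\eps W(\|e\|+\eps)$. By Cauchy--Schwarz and \eqref{eq:energy},
\[
\|h\|\lesssim W^{-1}+\eps W\big(\sqrt{T_*}/W+\eps T_*\big)\lesssim W^{-1}.
\]

\medskip\noindent\textbf{Step 5 (The residual stays parallel to the labels).}
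Every entry of $z$ is now $\tO(1/W)$. Therefore
\[
\ff=\eps\E'[w\lambda]\,y+X\beta+\tO(\eps),\qquad \eps\E'[w\lambda]=O(1),
\]
which gives $e=-QX\beta+\tO(\eps)$ and $\ell=-\Sigma\beta+\tO(\eps)$. Also $\dot v=w(\ell+\tO(\eps))$. By \eqref{eq:common} and \eqref{eq:scales}, $|\dot w||v|\lesssim\eps n$. Consequently
\[
\dot\beta=-n\Sigma\beta+\tO(\eps n).
\]
At $t_1$ we have $\|e\|\le C\eps$, and hence $|\beta|\lesssim\eps$. The last equation preserves this bound, so $\|e\|+|\beta|\lesssim\eps$ throughout. All bounds in \eqref{eq:boot} have now been improved.

\medskip\noindent\textbf{Step 6 (Duration).}
We claim that $n\ge cW^2$ after a time $O(T_*/\log M)$. If $W=\alpha$, this holds from the start. Otherwise $W^2=1/\eps$. As long as $\rho\ge\frac12$, the equations for $\tau$ and $A$ give $A\ge\alpha\cosh(\eps(t-t_1)/2)$. Since $A\le CW$, this lasts at most $C\eps^{-1}\log M$. When $\rho=\frac12$, \eqref{eq:balance} gives $n\ge1/(3\eps)$. The claim follows because $A$ is nondecreasing.

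From then on, \eqref{eq:PL} shows that $\|r\|$ decays at exponential rate at least $c(\eps W)^2$. Since $\|r\|\ge\rho\ge\rho_*$ up to time $t_2$, we conclude that $t_2-t_1\le CT_*/\log M<T_*$.
\end{proof}

\subsection{Convergence}
After $t_2$ the residual may turn away from $y$, and the force of Lemma~\ref{lem:force} may lose its sign. By then the remaining path is too short for this to matter.

\begin{proposition}[Third stage]\label{prop:three}
The flow converges in $\cW_2$ to a measure $\mu_\infty$ with $L(\mu_\infty)=0$. For all $t\in[t_2,\infty]$,
\begin{equation}\label{eq:short}
\|r\|\le2\rho_*,\qquad \Delta(t):=\big(\E|\psi_t-\psi_{t_2}|^2\big)^{1/2}\le C\eps^{-1/8}/W.
\end{equation}
Moreover, with $\bar z:=|v|+\|h\|+\eps|\lambda|$,
\begin{equation}\label{eq:linear}
\E\big[|w|\min(\bar z,\bar z^2)\big]\lesssim\eps^{1/4},\qquad |\E[wv]|\lesssim\eps^{1/4}.
\end{equation}
\end{proposition}

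\begin{proof}
At $t_2$, Proposition~\ref{prop:two} gives $\|r\|\le2\rho_*$ and $n\asymp W^2$. Suppose that $\Delta(t)\le\eps^{1/4}$. The neurons that have moved by more than $\eps^{1/8}$ then have mass at most $\eps^{1/4}$, so they account for only $\tO(\eps^{1/4}W^2)$ of $n(t_2)$. All other typical neurons have $\sigma'(z_i)\ge\frac12$ for every $i$. Hence \eqref{eq:PL} gives
\[
(\E|\dot\psi|^2)^{1/2}\ge c\eps W\|r\|,\qquad
-\frac{\d}{\d t}\|r\|\ge c\eps W(\E|\dot\psi|^2)^{1/2}.
\]
The $L^2$ length travelled since $t_2$ is therefore at most $C\rho_*/(\eps W)\le C\eps^{3/8}$. Thus $\Delta$ never reaches $\eps^{1/4}$. The path has finite length, $r$ decays exponentially, and \eqref{eq:short} holds.

By \eqref{eq:tail}, Proposition~\ref{prop:two} and \eqref{eq:short}, we have $\E\bar z^2\le C\eps^{-1/4}W^{-2}$. Write $w_t$ as the sum of $w_{t_2}\mathbf 1_{\rm typical}$, which is $\tO(W)$ pointwise, and a remainder of $L^2$ norm $O(\eps^{-1/8}/W)$. Pair the first part with $\bar z^2$ and the second with $\bar z$. This gives
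\[
\E[|w|\min(\bar z,\bar z^2)]\lesssim\eps^{-1/4}/W\le\eps^{1/4}.
\]

Since $|\sigma(z_i)-z_i|\le C\min(\bar z,\bar z^2)$,
\[
X^*\ff=\Sigma\,\E[wv]+\eps\E[w\lambda]\,X^*y+\eps X^*\E[wh]+\tO(\eps^{1/4}).
\]
The second and third terms are $O(\eps\,\E|w|\bar z)=O(\eps^{7/8})$. The left side is $X^*y-X^*r=O(\rho_*)$. The bound on $\E[wv]$ follows.
\end{proof}

\section{Early Stopping and Implicit Regularization}\label{sec:main}
\subsection{The risk along the trajectory}

\begin{theorem}[No stopping time learns]\label{thm:main}
Let Assumptions~\ref{ass:sigma} and~\ref{ass:data} hold, and fix $\delta\in(0,1)$. There is $M_0=M_0(\sigma,m,\kappa,\delta)$ with the following property. Let
\[
M\ge M_0,\qquad N\in\{1,2,\dots,\infty\},\qquad 0<s\le M^3,\qquad D\ge M^3\max(1,s^4).
\]
With probability at least $1-\delta$ over the sample and the initialization, the gradient flow converges in $\cW_2$ to a measure $\mu_\infty$ with $L(\mu_\infty)=0$, and
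\[
\sup_{t\in[0,\infty]}\|f_{\mu_t}\|_{L^2(P)}\le M^{-1/10}.
\]
In particular, $\cR(\mu_t)\ge1-2M^{-1/10}$ for every $t\in[0,\infty]$.
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:regular}. Convergence is Proposition~\ref{prop:three}. The three propositions of Section~\ref{sec:dyn}, with \eqref{eq:init} and \eqref{eq:tail}, give $m_2(\mu_t)\le CW^2$ at all times. By Minkowski's inequality and isotropy of the noise,
\[
\|f_{\mu_t}(\xi,\zeta)-f_{\mu_t}(\xi,0)\|_{L^2(P)}
\le\frac{C\,\E|w||a''|}{\sqrt D}\le\frac{CW^2}{\sqrt D}\le\frac CM.
\]

It remains to bound $f_{\mu_t}(\xi,0)=\E[w\sigma(v\cdot(\xi,1))]$. For $t<t_1$ it is $O(\E|\psi|^2)=O(\eps^{0.8})$. On $[t_1,t_2]$ it equals $\beta\cdot(\xi,1)+\tO(W^{-2})=\tO(\eps)$. For $t\ge t_2$ it is $\tO(\eps^{1/4})$ by \eqref{eq:linear}. Since $\eps^{1/4}\le M^{-1/8}$, the theorem follows.
\end{proof}

The bound is uniform in time. It therefore covers every stopping rule, including one that knows the true risk.

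\subsection{Implicit regularization under infinite training time}
Define the Barron seminorm of $f$ on the unit ball by
\[
[f]:=\inf\Big\{\int|w||a|\,\d\nu:\ f_\nu=f\text{ on the unit ball}\Big\}.
\]

\begin{theorem}[Norm of the trained network]\label{thm:norm}
In the setting of Theorem~\ref{thm:main}, let $s\le1$. On the same event,
\begin{equation}\label{eq:moment}
\sup_{t\in[0,\infty]}\Big|m_2(\mu_t)-\frac{2\sqrt M}\kappa\Big(1-\sqrt{2L(\mu_t)}\Big)\Big|\le M^{1/10},
\end{equation}
and $[f_{\mu_\infty}]\ge\sqrt M/(2\kappa\|\sigma'\|_\infty)$.
\end{theorem}

\begin{proof}
Recall that $\sqrt{2L}=\|r\|$. On $[0,t_1]$ both terms in \eqref{eq:moment} are $O(1)$. On $[t_1,t_2]$, Proposition~\ref{prop:two} and \eqref{eq:geom} give
\[
m_2(\mu_t)=(1+\tau^2)n+\tO(\eps^{-0.03})
=2\tau n+\tO(\eps^{-0.03})=\frac{2(1-\rho)}\eps+O(\eps^{-0.05}).
\]
Here $0\le\|r\|-\rho\le\|e\|\lesssim\eps$. After $t_2$, each term in \eqref{eq:moment} changes by $O(\eps^{-1/8})=O(M^{1/16})$, by \eqref{eq:short}. This proves \eqref{eq:moment}.

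Let $\bar\zeta:=Z^*y$. Then $|\bar\zeta|=(1+o(1))\eps$ and $a''\cdot\bar\zeta=\eps\lambda$. At $t=\infty$, \eqref{eq:linear} gives
\[
f_{\mu_\infty}(0,\bar\zeta)-f_{\mu_\infty}(0,0)=\eps\E[w\lambda]+o(1)=\langle y,\ff\rangle+o(1)=1+o(1).
\]
The Lipschitz constant of $f_{\mu_\infty}$ on the unit ball is thus at least $1/(2\eps)$. It is also at most $\|\sigma'\|_\infty[f_{\mu_\infty}]$.
\end{proof}

\begin{remark}
For parity, the interpolator $\nu^*$ has bounded second moment and bounded Barron seminorm. The limit of the flow therefore exceeds the minimum over interpolators by a factor at least $c\sqrt M$ for each of $m_2$, $\cW_2^2(\mu_0,\cdot)$ and $[\,\cdot\,]$. Our flow converges to a global minimizer, as the selection theorem of \cite[Section~4.2]{AHPY} requires. Minimality for $d_G$ thus implies neither a nearly minimal norm nor a small risk.
\end{remark}

\subsection{Comparison with the ridge penalty}
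\begin{proposition}[The ridge estimator learns]\label{prop:ridge}
Let Assumptions~\ref{ass:sigma} and~\ref{ass:data} hold, with any $D$. Suppose that $y=f_{\nu^*}(x)$ almost surely, where $m_2(\nu^*)\le B$ and $B\ge1$. With probability at least $1-1/M$, the following holds for every $T\ge\sqrt M$ and every center $\mu$ in \eqref{eq:Phi} with $m_2(\mu)\le B$:
\[
\Phi_T(\nu)\le\inf\Phi_T+\frac1T\quad\Longrightarrow\quad
\cR(\nu)\le\frac{CB^{3/2}\log M}{\sqrt M}.
\]
\end{proposition}

\begin{proof}
Comparison with $\nu^*$ gives $\Phi_T(\nu)\le3B/T$. Hence $L(\nu)\le3B/\sqrt M$ and $m_2(\nu)\le14B$.

Write $q=(a,b)$. The function $f_\nu$ lies in $CB$ times the closed symmetric convex hull of the functions $\sigma(q\cdot(x,1))/(1+|q|)$. By the contraction inequality, those with $2^j\le1+|q|<2^{j+1}$ have Rademacher complexity at most $C/\sqrt M$. Those with $|q|\ge M$ are bounded by $C/M$. Summing over $j$, the class $\{f_\nu:m_2(\nu)\le14B\}$ has complexity at most $CB\log M/\sqrt M$.

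On this class the square loss is $C\sqrt B$-Lipschitz and bounded by $CB$. Symmetrization, contraction and McDiarmid's inequality, as in \cite{BM}, give $\cR(\nu)\le2L(\nu)+CB^{3/2}\log M/\sqrt M$ on the whole class, with probability at least $1-1/M$.
\end{proof}

For parity, the ridge estimator therefore reaches any fixed accuracy with a sample size independent of $D$. For $s\le1$, the flow has trivial risk at every sample size between $M_0$ and $D^{1/3}$. The trajectory also makes no progress on the ridge objective itself.

\begin{corollary}
Take Example~\ref{ex:parity} with $N=\infty$, $s\le1$ and $D\ge M^3$. In \eqref{eq:Phi} let $\mu=\mu_0$ and $T=\sqrt M/\kappa$. On the event of Theorem~\ref{thm:main},
\[
\Phi_T(\mu_0)=\tfrac12,\qquad
\inf_{t\in[0,\infty]}\Phi_T(\mu_t)\ge\tfrac12-CM^{-1/4},\qquad
\inf_\nu\Phi_T(\nu)\le CM^{-1/2}.
\]
\end{corollary}

\begin{proof}
The first claim holds because $f_{\mu_0}=0$, and the third by comparison with $\nu^*$. The triangle inequality gives $\cW_2^2(\mu_0,\mu_t)=m_2(\mu_t)+O(M^{1/4})$. By \eqref{eq:moment},
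\[
\Phi_T(\mu_t)=\tfrac12\|r\|^2+1-\|r\|+O(M^{-1/4})
=\tfrac12+\tfrac12(1-\|r\|)^2+O(M^{-1/4}).\qedhere
\]
\end{proof}

Thus the short-time comparison of \cite[Section~4.3]{AHPY} does not extend to large $T$ with a dimension-free factor, under any change of time.

\subsection{All initialization scales}
When $s$ is of order $\sqrt d$ or larger, the neurons start outside the linear range, and Theorem~\ref{thm:main} does not apply. The outer weights are then so large that training is lazy. A slightly harder target defeats both regimes.

\begin{theorem}[No scale and no stopping time learns]\label{thm:scales}
Let $\sigma=\tanh$, $\kappa=1$ and $N=\infty$. Take the data of Example~\ref{ex:polygon}, with noise as in Assumption~\ref{ass:data}. For every $\delta\in(0,1)$ there is $M_0(\delta)$ such that, if
\[
M\ge M_0(\delta),\qquad k\ge20\log M,\qquad D\ge M^{15},
\]
then the following holds with probability at least $1-\delta$. For every $s>0$, the flow $(\mu_t^s)$ started from $\pi_s$ converges to an interpolator, and
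\[
\inf_{s>0}\ \inf_{t\in[0,\infty]}\cR(\mu^s_t)\ge1-2M^{-1/10}.
\]
\end{theorem}

For $N=\infty$, the proof of Theorem~\ref{thm:main} uses only the event \eqref{eq:data}, which does not depend on $s$. Its constants do not depend on $k$. This covers all $s\le M^3$ at once. The range $s\ge M^3$ is treated in Appendix~\ref{app:lazy}.

On the same problem, Proposition~\ref{prop:ridge} shows that weight decay has risk at most $Ck^9\log M/\sqrt M$. In dimension $D\ge e^{3k/4}$ it therefore succeeds with polynomially many samples in $k$, while the flow still fails with $\lfloor e^{k/20}\rfloor$ samples.

\section{Conclusion, Limitations and Future Work}\label{sec:concl}
We exhibited realizable problems on which the gradient flow of a sigmoidal network reaches zero training loss without ever predicting better than zero, asymptotically, although the ridge estimator learns. The flow fits the labels through the input noise, and doing so keeps its neurons from becoming nonlinear. A general dimension-free equivalence between early stopping and ridge regularization is therefore false in the mean-field model.

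The result has several restrictions. The noise dimension is polynomially larger than the sample size, and we have not optimized the exponents. The proof needs binary labels, the square loss, continuous time and Assumption~\ref{ass:sigma}; it says nothing about ReLU. The two layers are rescaled together. In particular, we do not treat initializations in which the outer weights and the preactivations are both of order one. Finally, the ridge estimator is defined by global minimization, and we make no claim about computing it.

It would be interesting to know whether a superpolynomial separation persists when the layers are scaled independently. Another open case is $D\ll M$, where memorization itself requires nonlinear neurons.

\appendix
\section{Proof of Proposition~\ref{prop:one}}\label{app:one}
Let $s<\eps^{0.4}$, so that $\alpha=\eps^{0.4}$ and $W=\eps^{-1/2}$. Put $g:=(\ell,Z^*r)$, computed from the true residual. Let $\bar\psi=(\bar w,\bar u)$ solve the linear system
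\begin{equation}\label{eq:ref}
\dot{\bar w}=g\cdot\bar u,\qquad\dot{\bar u}=\bar wg,\qquad\bar\psi(0)=(s,0).
\end{equation}
We define $\bar v,\bar\lambda,\bar h$ from $\bar u$ as for an ordinary neuron. Set
\[
\phi:=w_0/s,\qquad S(t):=s\exp\int_0^t|g|\,\d t'.
\]
Then $\bar w=(s^2+|\bar u|^2)^{1/2}$, $|\bar\psi|\le S$ and $\E\phi^2\asymp1$. Let $[0,t_1]$ be the maximal interval on which $S\le\alpha$ and $\|\ff\|\le\eps^{0.7}$. On it $|g|\ge|Z^*r|\ge\eps/2$, so $\dot S\ge\eps S/2$ and $t_1<\infty$.

\medskip\noindent\textbf{Step 1 (Comparison with one linear neuron).}
We claim that every neuron satisfies
\begin{equation}\label{eq:compare}
|\psi-\phi\bar\psi|\le C\eps^{1/2}SK^{60}\qquad\text{on }[0,t_1].
\end{equation}
By \eqref{eq:taylor} and \eqref{eq:data}, $\langle y,\sigma(z)-z\rangle=O(\eps|\psi|^3+|\psi|^5)$. Together with Lemma~\ref{lem:force}, this shows that the vector fields in \eqref{eq:flow} and \eqref{eq:ref} differ by at most
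\[
C\big(\eps+\|\ff\|+|\psi|^2\big)|\psi|^3
\]
for small $|\psi|$. The propagator of \eqref{eq:ref} from $t'$ to $t$ has norm at most $S(t)/S(t')$. As long as $SK\le\eps^{0.35}$ and $|\psi|\le2SK$, Duhamel's formula gives
\[
|\psi-\phi\bar\psi|\le\eps SK+C\eps^{0.7}SK^3\int_0^tS^2\,\d t'\le\eps SK+C\eps^{-0.3}(SK)^3.
\]
The right side is less than $SK/2$, so the condition $|\psi|\le2SK$ persists. Since $S^2\le\eps^{0.8}$, this proves \eqref{eq:compare} while $\chi:=\eps^{-0.35}SK\le1$.

If $\chi(t)>1$, then $\chi$ has exceeded $1$ for a time at most $2\chi(t)/\eps$. At the start of that period, possibly time zero, we had $|\psi|\le2\chi(t)$. By \eqref{eq:crude},
\[
|\psi|+|\phi\bar\psi|\le C\eps^{-2}\chi^2\le C\eps^{-2}\chi^{60}\le C\eps^{0.6}SK^{60}.
\]
This completes the proof of \eqref{eq:compare}.

Since $\E e^K\le C$, it follows that $\E|\psi|^2\le CS^2$, $\E|\psi|^4\le CS^4$ and
\begin{equation}\label{eq:fone}
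\ff=X\bar\beta+O(\eps^{1/2}S^2),\qquad\bar\beta:=\E[\phi^2]\,\bar w\bar v.
\end{equation}
In particular $\|\ff\|\le CS^2\le C\eps^{0.8}$. The interval therefore ends with $S(t_1)=\alpha$.

\medskip\noindent\textbf{Step 2 (The affine part stays small).}
By \eqref{eq:fone}, $\ell=\bar\ell+O(\eps^{1.3})$, where $\bar\ell:=X^*y-\Sigma\bar\beta$. Moreover
\begin{equation}\label{eq:betabar}
\dot{\bar\beta}=(\dot{\bar w}/\bar w)\,\bar\beta+\E[\phi^2]\,\bar w^2\ell.
\end{equation}
As $\bar v\cdot\Sigma\bar\beta\ge0$, we have $\ell\cdot\bar v\le C\eps|\bar v|$, and hence $\dot{\bar w}\le C\eps\bar w$. Using $|\bar\beta|\le C\bar w^2$, we obtain $\frac{\d}{\d t}|\bar\beta|\le\bar w^2(C\eps-c|\bar\beta|)$. Since $\bar\beta(0)=0$,
\begin{equation}\label{eq:small}
|\bar\beta|+|g|+\|\ff\|\le C\eps\qquad\text{on }[0,t_1].
\end{equation}

\medskip\noindent\textbf{Step 3 (The linear neuron has size $S$).}
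We show that $\bar w\ge cS$. For a fixed unit vector $\nn$, put
\[
E_\nn:=\nn\cdot\bar u+\big(s^2+(\nn\cdot\bar u)^2\big)^{1/2}.
\]
Then $E_\nn(0)=s$ and $E_\nn\le2\bar w$. Whenever $\nn\cdot g\ge0$, we have $\dot E_\nn\ge(\nn\cdot g)E_\nn$.

Let $t_0\ge0$ be the first time at which $S^2\ge c_0\eps$, for a small constant $c_0$. First take $\nn=g_0/|g_0|$, where $g_0:=(X^*y,Z^*y)$. Since $|g-g_0|\le CS^2$, we have $\nn\cdot g\ge|g|-CS^2\ge0$ before $t_0$. Also $\int_0^{t_0}S^2\,\d t\le c_0$. Hence $\bar w\ge cS$ on $[0,t_0]$.

Now take $\nn=(0,Z^*y/|Z^*y|)$. By \eqref{eq:small}, on $[0,t_1]$ we have
\[
\nn\cdot g\ge\eps/2\ge c|g|,\qquad\nn\cdot g\ge|g|-|\ell|-C\eps^2.
\]
The first inequality gives $\nn\cdot\bar u(t_0)\ge c(S(t_0)-s)$, so $E_\nn(t_0)\ge cS(t_0)$. Since $t_1-t_0\le C\eps^{-1}\log M$, we deduce that on $[t_0,t_1]$
\begin{equation}\label{eq:lower}
\bar w^2\ge c\eps e^{\eps(t-t_0)},\qquad \bar w\ge cS\exp\Big(-\int_{t_0}^t|\ell|\,\d t'\Big).
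\end{equation}

It remains to bound the last integral. By \eqref{eq:betabar} and \eqref{eq:small},
\[
\frac{\d}{\d t}|\bar\ell|\le-c\bar w^2\big(|\bar\ell|-C\eps^{1.3}\big)+C\eps^2.
\]
Thus $j:=(|\bar\ell|-C\eps^{1.3})^+$ satisfies
\[
\frac{\d}{\d t}\big(e^{-\eps(t-t_0)}j\big)\le-c\eps j+C\eps^2e^{-\eps(t-t_0)}.
\]
As $j(t_0)\le C\eps$, integration gives $\int_{t_0}^{t_1}j\,\d t\le C$. Hence $\int_{t_0}^{t_1}|\ell|\,\d t\le C$, and \eqref{eq:lower} gives $\bar w\ge cS$.

\medskip\noindent\textbf{Step 4 (Conclusion).}
At $t_1$ we have $\bar w\asymp\alpha$, so \eqref{eq:small} gives $|\bar v|\le C\eps^{0.6}$. Furthermore
\[
\frac{\d}{\d t}(\bar\lambda y+\bar h)=\eps\bar w\,\Gamma r=\eps\bar w\,(y+O(\eps)).
\]
Hence $\bar\lambda\ge0$ and $\|\bar h\|\le C\eps\alpha$. By \eqref{eq:geom}, $\bar\lambda\le(1+C\eps)\bar w$. Set $\tau_1:=\min(1,\bar\lambda(t_1)/\bar w(t_1))$. The claims at time $t_1$ now follow from \eqref{eq:compare}, and those on $[0,t_1]$ were proved in Steps 1 and 2.\qed

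\section{Proof of Theorem~\ref{thm:scales} for large initializations}\label{app:lazy}
Let $s\ge M^3$ and assume \eqref{eq:data}. Write $q=(a,b)$ and $\tilde x=(x,1)$, so that $|\tilde x|^2=3$. Every initial preactivation has law $\mathsf N(0,3s^2/(d+1))$. Hence
\[
p:=\E\,\sigma'(q_0\cdot\tilde x)^2\ge c\min(1,\sqrt d/s),\qquad
\iota:=\frac{8M}{sp}\le CM^{-2}.
\]
Let $Y:=1+|w_0|/s$, which is independent of $q_0$. Since $f_{\mu_0}=0$, we have $\|r(0)\|=1$.

\medskip\noindent\textbf{Step 1 (The neurons barely move).}
Suppose that $I(t):=\int_0^t\|r\|\,\d t'\le\iota/s$. Then $|w-w_0|\le\iota/s\le1$ and $|w|\le sY$. Each preactivation has therefore changed by at most $3\iota Y$. For $\tanh$ we have $|\sigma''|\le2\sigma'$, so each $\sigma'(z_i)$ has changed by a factor at most $e^{6\iota Y}$. Consequently
\begin{equation}\label{eq:lazy}
|q-q_0|\le\sqrt3\,\iota Ye^{6\iota Y}\|\sigma'(z(0))\|,\qquad \E\|\sigma'(z(0))\|^2=p.
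\end{equation}
By \eqref{eq:PL} and independence,
\[
-\frac{\d}{\d t}\frac{\|r\|^2}2
\ge\frac p{2M}\,\E\Big[\big((|w_0|-1)^+\big)^2e^{-12\iota Y}\Big]\|r\|^2
\ge\frac{s^2p}{4M}\|r\|^2.
\]
Thus $I(t)\le4M/(s^2p)=\iota/(2s)$, and the supposition holds for all times. In particular, the flow has finite length and converges to an interpolator.

\medskip\noindent\textbf{Step 2 (The initial features miss the target).}
Let $\Psi(q):=\E_P[y\,\sigma(q\cdot\tilde x)]$. Both $\Psi$ and its Hessian are bounded by absolute constants. For two independent data points, put $R:=\tilde x\cdot\tilde x'/3$. The Hermite expansion gives
\[
\E\big[\sigma'(q_0\cdot\tilde x)\sigma'(q_0\cdot\tilde x')\big]=\sum_{j\ge0}p_jR^j,
\qquad p_j\ge0,\quad\sum_jp_j=p.
\]
Therefore
\[
\E|\nabla\Psi(q_0)|^2=3\sum_{j\ge0}p_j\,\E_{P\otimes P}\big[yy'R^{j+1}\big].
\]
The terms with $j+1<k$ vanish, because $R^{j+1}$ is then a polynomial in $\xi$ of degree less than $k$. Moreover $|R|\le5/6$ unless $|\zeta\cdot\zeta'|>\frac12$, an event of probability at most $4/D$. Since $|R|\le1$ and $k\ge20\log M$,
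\begin{equation}\label{eq:blind}
\E|\nabla\Psi(q_0)|^2\le3p\big((5/6)^k+4/D\big)\le CpM^{-3}.
\end{equation}

\medskip\noindent\textbf{Step 3 (The risk).}
We have $\E_P[yf_{\mu_t}(x)]=\E[w\Psi(q)]$ and $\E[w_0\Psi(q_0)]=0$. Taylor's formula, \eqref{eq:lazy} and \eqref{eq:blind} give
\begin{align*}
\big|\E_P[yf_{\mu_t}(x)]\big|
&\le\E|w-w_0|+\E\Big[|w_0|\big(|\nabla\Psi(q_0)||q-q_0|+C|q-q_0|^2\big)\Big]\\
&\le\iota/s+Cs\iota p\,M^{-3/2}+Cs\iota^2p\ \le\ CM^{-1/2}.
\end{align*}
Hence $\cR(\mu_t)\ge1-2\E_P[yf_{\mu_t}(x)]\ge1-CM^{-1/2}$ for all $t\in[0,\infty]$ and all $s\ge M^3$.\qed

\end{document}
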